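# A Rate-Optimal Transform for the Tubal SVD of Layered Volumes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tensor completion methods for Optical Coherence Tomography (OCT) assume that a volume has nearly low tubal rank after a transform along the depth axis. We determine how far this is true, and which transform to use, for volumes that are Lipschitz between finitely many $C^2$ graphs. If the graphs have only nondegenerate critical points, one fixed orthonormal basis of wave packets gives squared error $O(r^{-2})$ at tubal rank $r$. If the volume jumps across a smooth piece of interface with nonzero Blaschke curvature, no orthonormal basis or Parseval frame has a better rate, even one learned from the volume. The Fourier, cosine and Haar transforms then give only $r^{-1}$, the rate of the matrix SVD. Under both hypotheses, approximating an $n\times n\times n$ volume to voxel accuracy takes tubal rank of order $\sqrt n$ with the wave packets and of order $n$ with the Fourier transform. We deduce error bounds for penalised reconstruction from random A-scans.

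**Keywords:** tubal SVD; choice of transform; wave packets; web curvature; tensor completion

## 1. Introduction

### 1.1. Motivations and Contributions

The tubal Singular Value Decomposition (t-SVD) of Kilmer and Martin [2] applies a Fourier transform to each tube of a 3D array, then a matrix SVD to each resulting slice. Assoweh, Chrétien and Tamadazte [1] use it to reconstruct OCT volumes of a retina and a grape from subsamples. They penalise the sum of the Euclidean norms of the singular tubes. The method is useful only if these norms decay quickly, which they support by experiment.

Such tissues consist of layers separated by curved interfaces. This raises two questions. How fast do the singular tubes of a layered volume decay? Can another transform along the depth make them decay faster?

We consider volumes that are Lipschitz between finitely many $C^2$ interfaces $z=h(x,y)$. A volume is *regular* if the critical points of its interfaces are nondegenerate. It is *curved* if it jumps across a smooth piece of interface on which $h_xh_y\ne0$ and the Blaschke curvature

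$$\kappa=\partial_x\partial_y\log|h_x/h_y|$$

is nonzero. Both conditions are generic for smooth interfaces. Precise definitions are in Section 3. For regular curved volumes we obtain the following rates.

| Transform | Squared error at tubal rank $r$ | Squared error when the slice ranks sum to $R$ | Norm of the $i$-th singular tube |
|---|---|---|---|
| Fourier, cosine, Haar | $\asymp r^{-1}$ | $\asymp R^{-1/2}$ | $\asymp i^{-1}$ |
| The basis $\Psi$ of Section 2.3 | $\asymp r^{-2}$ | $\asymp R^{-2/3}$ | $\asymp i^{-3/2}$ |
| Any Parseval frame | $\ge c\,r^{-2}$ | $\ge c\,R^{-2/3}$ | |

Our contributions are as follows.

- A fixed transform $\Psi$ squares the error rate of the usual t-SVD (Theorems 1 and 3). It costs $O(n\log n)$ operations per tube. The penalty of [1] is finite with $\Psi$ and infinite with the Fourier transform.
- No orthonormal or Parseval transform improves on $\Psi$ by more than a constant factor, even if it depends on the volume and on the rank (Theorem 2).
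- Curvature is exactly the obstruction. For the indicator of one smooth interface with $h_xh_y\ne0$, either the best rate is $r^{-2}$, or $\kappa\equiv0$ and some transform beats every power of $r$ (Theorem 4).
- The tubal rank rates hold on voxel grids (Theorem 5). From an average of $d\ge\log n$ random A-scans per row, the estimator of [1] used with $\Psi$ has squared error $O(d^{-2/3})$. With Gaussian noise and a penalty that dominates it, no unitary transform has a better rate, and the Fourier transform gives at least $c\,d^{-1/2}$ (Theorem 6).

### 1.2. Background on the Choice of Transform

#### 1.2.1. Transformed t-SVD

General transforms were introduced in [3]. Kilmer, Horesh, Avron and Newman [4] proved an Eckart–Young theorem for unitary transforms. They also showed that the truncated t-SVD is never worse than the truncated matrix SVD and can be strictly better. Mor [5] characterised the transforms for which an Eckart–Young theorem holds.

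In practice, the transform is chosen heuristically or learned, as with data-dependent unitary matrices [6], framelets [7] and Riemannian optimisation [8]. To our knowledge, earlier work gives neither sharp rates for volumes with curved edges nor a lower bound for such volumes that holds for all these transforms.

#### 1.2.2. Tensor Completion

Recovery guarantees take low tubal rank as a hypothesis [9,10], or leave the approximation error as an unevaluated term in an oracle inequality, as [1] does following [11]. We evaluate that term.

### 1.3. Wave Packets and Webs

Our results are modelled on the optimality theorems for curvelets and shearlets [12,13]. Those systems also use the lateral geometry and need fewer scalar coefficients. Optimality in this paper means optimality among transformed t-SVDs.

The basis $\Psi$ comes from known constructions. It is a local cosine basis [14] placed on the frequency axis, as in [15], with the parabolic scaling of wave packets [16] and wave atoms [17]. Removing a linear phase to expose local low rank is the idea behind butterfly algorithms [18].

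The curvature $\kappa$ comes from web geometry [19]. It governs the compensated compactness theorem of Joly, Métivier and Rauch [20] and Christ's trilinear smoothing inequality [21]. The latter gives a power saving in operator norm for kernels $\Theta(h(x,y))$. We need a Schatten norm bound with the exact exponent, and prove it in Proposition 1. The four-point map used there also appears in Tao's work on expanding polynomials [22].

### 1.4. Plan of the Paper

Section 2 sets up the t-SVD of a volume and defines $\Psi$. Section 3 describes the volumes, the observations and the estimator. The theorems are proved in Section 4 and applied in Section 5. Three technical lemmas are proved in Appendix A.

## 2. Background on Volumes, t-SVD

### 2.1. Basic Notations

A *volume* is a function $f\in L^2([0,1]^3)$. Its *tubes* are the functions $f(x,y,\cdot)$. Unmarked norms are $L^2$ norms. The positive constants $c,C$ may depend on $f$ and on the noise level. They never depend on the rank, the grid size, the sampling rate or the transform.

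**Definition 1.** A *transform* is a Parseval frame $\Phi=(\phi_\nu)$ of $L^2[0,1]$, for instance an orthonormal basis. The *slices* of $f$ are

$$f_\nu(x,y)=\int_0^1 f(x,y,z)\overline{\phi_\nu(z)}\,dz .$$

We have $\langle f,g\rangle=\sum_\nu\langle f_\nu,g_\nu\rangle$ and $\|\phi_\nu\|\le1$. Each slice is viewed as the kernel of an integral operator, with singular values $\sigma_1(f_\nu)\ge\sigma_2(f_\nu)\ge\cdots$.

An $n\times n\times n$ tensor is identified with a step function on the cube, so that $\|A\|^2=n^{-3}\sum|A_{ijl}|^2$. A unitary $n\times n$ matrix defines $n$ orthonormal step functions on $[0,1]$, which we complete to a basis. The additional slices of a tensor vanish, so the definitions below reduce to the usual ones up to normalisation.

### 2.2. The t-SVD and Its Norms

**Definition 2.** The *tubal rank* of $f$ is $\sup_\nu\operatorname{rank}f_\nu$. The norm of the $i$-th singular tube and the tubal nuclear norm of [1] are

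$$s_i(f)=\Big(\sum_\nu\sigma_i(f_\nu)^2\Big)^{1/2},\qquad \|f\|_\circledast=\sum_i s_i(f).$$

The two truncation errors are

$$E_r^\Phi(f)=\sum_{i>r}s_i(f)^2,\qquad T_R^\Phi(f)=\inf_{\sum r_\nu\le R}\ \sum_\nu\sum_{i>r_\nu}\sigma_i(f_\nu)^2 .$$

For an orthonormal basis, these are the squared errors of the best approximations of tubal rank $r$ and of total slice rank $R$ [4]. For a frame, they are lower bounds on those errors.

Since matrix rank is subadditive,

$$E_{r+r'}(f+g)^{1/2}\le E_r(f)^{1/2}+E_{r'}(g)^{1/2}.\tag{1}$$

The inequalities of Weyl, Mirsky and von Neumann, applied to each slice, give

$$|s_i(f)-s_i(g)|\le s_1(f-g),\qquad \sum_i\big(s_i(f)-s_i(g)\big)^2\le\|f-g\|^2,\tag{2}$$

$$|\langle f,g\rangle|\le \sqrt r\,s_1(f)\,\|g\|\quad\text{if $g$ has tubal rank at most $r$.}\tag{3}$$

### 2.3. The Parabolic Transform

The transform is a cosine transform followed by a lapped cosine transform of the coefficients, in blocks of lengths $1,3,5,\dots$

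Let $\Xi=\{\frac12,\frac32,\dots\}$. The functions $e_\xi(z)=\sqrt2\cos(\pi\xi z)$, $\xi\in\Xi$, form an orthonormal basis of $L^2[0,1]$. Fix a smooth function $\beta\ge0$ that vanishes on $(-\infty,-1]$ and satisfies $\beta(t)^2+\beta(-t)^2=1$. For $j\ge1$ and $1\le k\le 2j-1$, put

$$b_j(\xi)=\beta\Big(\frac{\xi-(j-1)^2}{j-1}\Big)\,\beta\Big(\frac{j^2-\xi}{j}\Big),\qquad t_{jk}=\frac{k-1/2}{2j-1},$$

$$u_{jk}(\xi)=\sqrt{\frac2{2j-1}}\;b_j(\xi)\cos\big(\pi t_{jk}(\xi-(j-1)^2)\big).$$

The first factor of $b_1$ is omitted. The sequence $u_{jk}$ is supported in

$$(j-1)(j-2)<\xi<j(j+1).\tag{4}$$

The $u_{jk}$ form an orthonormal basis of $\ell^2(\Xi)$. To see this, start from the DCT-IV bases of the blocks $((j-1)^2,j^2)$. Rotate each of the disjoint coordinate pairs $j^2\pm\tau$, $0<\tau<j$, by the rotation with entries $\beta(\pm\tau/j)$. This produces the $u_{jk}$, because each cosine is even about the left end of its block and odd about the right end.

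**Definition 3.** The *parabolic transform* $\Psi$ is the real orthonormal basis $\psi_{jk}=\sum_\xi u_{jk}(\xi)e_\xi$.

The function $\psi_{jk}$ has frequency of order $j^2$ and is concentrated within distance of order $1/j$ of $t_{jk}$. We use this in the following form.

**Lemma 1.** *Let $\omega_j=\pi(j-1)^2$. For $z\in[0,1]$ we have $\int_0^z\psi_{jk}=\operatorname{Im}\big(e^{i\omega_jz}W_{jk}(z)\big)$, where*

$$|W_{jk}^{(l)}(z)|\le C j^{\,l-3/2}\big(1+j|z-t_{jk}|\big)^{-3},\qquad l=0,1,2 .$$

If a tube $v$ has supremum and total variation at most $C$, then $|\langle v,e_\xi\rangle|\le C/\xi$. By (4) and Bessel's inequality,

$$\sum_k|\langle v,\psi_{jk}\rangle|^2\le Cj^{-3}.\tag{5}$$

**Definition 4.** For $n\ge2$, let $J$ be the largest integer with $J(J+1)\le n$. Complete the $u_{jk}$, $j\le J$, to a real orthonormal basis of $\ell^2(\Xi\cap(0,n))$. The matrix $\Psi_n$ is the DCT-IV of length $n$, followed by expansion in this basis.

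There are $O(J)$ added vectors, and by (4) they are supported in $J(J-1)<\xi<n$. Hence $\Psi_n$ can be applied in $O(n\log n)$ operations.

## 3. Measurement Model and the Estimator

### 3.1. The Volume Model

**Definition 5.** A *layered volume* is a real function

$$f(x,y,z)=f_0(x,y,z)+\sum_{\ell=1}^L g_\ell(x,y)\,\mathbf 1\{z<h_\ell(x,y)\},$$

where $f_0$ and the $g_\ell$ are Lipschitz and the $h_\ell:[0,1]^2\to[0,1]$ are $C^2$. It is *regular* if every critical point of $h_\ell$ in the support of $g_\ell$ has an invertible Hessian.

Interfaces may cross. Contrasts that vary with depth are included, since for Lipschitz $F$,

$$F\,\mathbf 1\{z<h\}=F(x,y,h(x,y))\,\mathbf 1\{z<h\}+\text{a Lipschitz function}.\tag{6}$$

**Definition 6.** A point of the interface $h=h_\ell$ is *visible* if it lies in the open cube and on no other interface, $g_\ell\ne0$ there, and $h$ is $C^\infty$ nearby. The volume is

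- *twisted* if $h_{xy}\ne0$ at some visible point;
- *curved* if $h_xh_y\ne0$ and $\kappa\ne0$ at some visible point.

A curved volume is twisted, because $h_{xy}\equiv0$ on an open set forces $\kappa=0$ there. In a twisted volume, we may move the visible point slightly so that $h_xh_y\ne0$ as well.

### 3.2. The Observation Model

Let $A$ be the tensor of averages of a layered volume $f$ over the $n^3$ voxels. The interfaces meet $O(n^2)$ voxels, so

$$\|A-f\|^2\le C/n.\tag{7}$$

Each tube of $A$, called an A-scan in OCT, is observed independently with probability $p$. This models the vertical masks of [1]. We put

$$Y_{ijl}=p^{-1}\delta_{ij}(A_{ijl}+\eta\,\zeta_{ijl}),\qquad M=Y-A,\qquad d=np .$$

Here the $\delta_{ij}$ are Bernoulli($p$), the $\zeta_{ijl}$ are standard normal, all are independent, and $\eta\ge0$ is fixed.

### 3.3. The Estimator

Fix a unitary transform and $\lambda>0$. Define $\hat A_\lambda$ by multiplying the $i$-th singular value of every slice of $Y$ by $(1-\lambda/s_i(Y))_+$. These factors are nonincreasing in $i$, so $s_i(\hat A_\lambda)=(s_i(Y)-\lambda)_+$. The second inequality in (2) is an equality for the pair $(Y,\hat A_\lambda)$. It follows that

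$$\hat A_\lambda\in\operatorname*{argmin}_B\ \|B-Y\|^2+2\lambda\|B\|_\circledast .$$

This is the estimator of [1], up to the scaling of $\lambda$.

**Remark 1.** Despite its name, $\|\cdot\|_\circledast$ is not convex. Let $B$ have two slices, both $\operatorname{diag}(1,0)$, and let $B'$ have slices $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. Each has penalty $\sqrt2$, whereas $B+B'$ has penalty $1+\sqrt5>2\sqrt2$. We therefore do not use the subdifferential analysis of [1]. Lemma 5 below replaces it.

## 4. Main Results

### 4.1. Preliminary Remarks

Cut the $x$-axis into $r$ equal intervals and freeze $x$ in each. This gives tubal rank at most $r$ in every transform. Hence

$$E_r^\Phi(f)\le C/r\ \text{ for layered }f,\qquad E_r^\Phi(f_0)\le C/r^2\ \text{ for Lipschitz }f_0.\tag{8}$$

Rates for $E_r$ determine the decay of the singular tubes. If $E_r\le Cr^{-\alpha}$, then $rs_{2r}^2\le E_r$ gives $s_i^2\le Ci^{-\alpha-1}$. If also $E_r\ge cr^{-\alpha}$, then $Krs_r^2\ge E_r-E_{Kr}$, with $K$ a large constant, gives the reverse bound.

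### 4.2. The Rate of the Parabolic Transform

**Theorem 1.** *If $f$ is a regular layered volume, then for all $r,R\ge1$,*

$$E_r^\Psi(f)\le Cr^{-2},\qquad T_R^\Psi(f)\le CR^{-2/3}.$$

*In particular, $s_i(f)\le Ci^{-3/2}$ and $\|f\|_\circledast<\infty$ in this transform.*

We first treat one sloping interface.

**Lemma 2.** *Let $h:[0,1]^2\to[0,1]$ be $C^2$, with*

$$h_y\ne0,\qquad |h_x|,|h_{xx}|\le K,\qquad |h_{xy}|\le K|h_y|.$$

*Let $g$ be real, $K$-Lipschitz and bounded by $K$. Then for every integer $m\ge0$,*

$$E_{4m}^\Psi\big(g\,\mathbf 1\{z<h\}\big)\le C(1+m)^{-2},$$

*where $C$ depends only on $K$ and $\beta$.*

**Proof.** We may assume $m\ge1$. Cut the $x$-axis into $m$ intervals $I=[x_I,x_I+1/m]$. On each, replace $g(x,y)$ by $g(x_I,y)$, at a squared cost $O(m^{-2})$. By (5), discarding the slices with $j>m$ also costs $O(m^{-2})$.

Fix $j\le m$, $k$ and $I$, and write $t=t_{jk}$, $\omega=\omega_j$, $W=W_{jk}$. Choose $y_0$ minimising $|h(x_I,y_0)-t|$, and put

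$$\mu=h_x(x_I,y_0),\qquad w_{jk}(x,y)=1+j|h(x,y)-t| .$$

Since $h_y$ has constant sign and $|h_{xy}|\le K|h_y|$,

$$|h_x(x_I,y)-\mu|\le K|h(x_I,y)-h(x_I,y_0)|\le2K|h(x_I,y)-t| .$$

Moving from $x_I$ to $x\in I$ changes $h$ and $h_x$ by at most $K/m\le K/j$. Therefore

$$|h_x-\mu|\le Cj^{-1}w_{jk}\quad\text{on }I\times[0,1].\tag{9}$$

By Lemma 1, the slice on this strip equals

$$g(x_I,y)\operatorname{Im}\big(e^{i\omega\mu x}H(x,y)\big),\qquad H=e^{i\omega(h-\mu x)}\,W(h).$$

Using (9), Lemma 1 and $\omega\le\pi j^2$,

$$\begin{aligned}|\partial_x^2H|&\le\big(\omega|h_{xx}|+\omega^2|h_x-\mu|^2\big)|W(h)|+\big(2\omega|h_x-\mu||h_x|+|h_{xx}|\big)|W'(h)|+h_x^2|W''(h)|\\&\le Cj^{1/2}w_{jk}^{-1}.\end{aligned}$$

Replace $H$ by its Taylor polynomial of degree one in $x$ at $x_I$. For each $y$, the resulting kernel lies in the span of

$$\cos\omega\mu x,\qquad \sin\omega\mu x,\qquad x\cos\omega\mu x,\qquad x\sin\omega\mu x$$

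on $I$. So it has rank at most $4$ on each strip and at most $4m$ in total.

For each $y$, the squared Taylor error on $I$ is at most $m^{-4}\int_I|\partial_x^2H|^2dx$. The points $t_{jk}$ have spacing $1/(2j-1)$, so $\sum_kw_{jk}^{-2}\le C$ pointwise. The total squared error is thus at most

$$Cm^{-4}\sum_{j\le m}j\iint\sum_kw_{jk}^{-2}\,dx\,dy\le Cm^{-2}.\qquad\square$$

**Proof of Theorem 1.** By (1) and (8), it suffices to bound $E_r^\Psi$ for one term $g\mathbf 1\{z<h\}$. Let $S$ be the support of $g$ and $Z$ the set of critical points of $h$ in $S$. By regularity and compactness, $Z$ is finite and $|\nabla h|\ge c\operatorname{dist}(\cdot,Z)$ on $S$. The distance is taken to be $1$ if $Z$ is empty.

Call a closed dyadic square of side $\rho$ *good* if $|h_x|\ge\rho$ throughout it, or $|h_y|\ge\rho$ throughout it. On a square that is not good, $|\nabla h|\le C\rho$. Hence only a bounded number of such squares of each side meet $S$.

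Let $\mathcal Q$ be the family of maximal good squares meeting $S$. These cover $S\setminus Z$ and have disjoint interiors. Their parents are not good, so $\mathcal Q$ contains a bounded number of squares of each side.

Rescale a square of $\mathcal Q$ of side $\rho$ to the unit square, exchanging $x$ and $y$ if necessary. The rescaled interface satisfies $|h_y|\ge\rho^2$ and $|h_{xy}|\le C\rho^2$. So Lemma 2 applies with $K$ independent of the square. Use it with $m=\lfloor r\sqrt\rho\rfloor$. In the original variables, this gives rank at most $4r\sqrt\rho$ and squared error at most

$$C\rho^2(r\sqrt\rho)^{-2}=C\rho\, r^{-2}.$$

Summing over $\mathcal Q$ gives rank at most $Cr$ and squared error at most $Cr^{-2}$. This proves the first bound.

For the second, keep the $r^2$ slices with $j\le r$, each truncated to rank $r$. The ranks sum to at most $r^3$. By (5) and the first bound, the squared error is $O(r^{-2})$. $\square$

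### 4.3. Lower Bounds

**Theorem 2.** *If $f$ is a curved layered volume, there is $c>0$ such that for every Parseval frame $\Phi$ and all $r,R\ge1$,*

$$E_r^\Phi(f)\ge c\,r^{-2},\qquad T_R^\Phi(f)\ge c\,R^{-2/3}.$$

**Theorem 3.** *If $f$ is a twisted layered volume and $\Phi$ is the Fourier, cosine or Haar basis, then*

$$E_r^\Phi(f)\asymp r^{-1},\qquad T_R^\Phi(f)\asymp R^{-1/2}.$$

*In particular, $s_i(f)\asymp1/i$ and $\|f\|_\circledast=\infty$ in these transforms.*

Consider the unfolding of $f$ with rows indexed by $x$ and columns by $(y,z)$. A rank $r$ approximation of it has tubal rank at most $r$ in every transform, and the approximation in (8) is of this kind. So for twisted volumes the matrix SVD also has squared error $\asymp r^{-1}$.

#### 4.3.1. A Test Volume

Fix a visible point from Definition 6 with $h_xh_y\ne0$, and a small closed square $I\times I'$ around its projection. We choose the square so that $g$, $h_x$ and $h_y$ do not vanish on it, and neither does $\kappa$ (for Theorem 2) or $h_{xy}$ (for Theorem 3).

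Let $a\ge0$ be smooth, not identically zero, and supported in the interior of the square. Let $\theta$ be smooth, odd and supported in $[-1,1]$, with $\int_{-1}^0\theta=1$. For small $\varepsilon>0$, put

$$G(x,y,z)=a(x,y)\,\theta\Big(\frac{z-h(x,y)}\varepsilon\Big).$$

Then $\|G\|^2\le C\varepsilon$, and the slices of $G$ are

$$G_\nu=a\cdot\Theta_\nu(h),\qquad \Theta_\nu(u)=\int_0^1\theta\Big(\frac{z-u}\varepsilon\Big)\overline{\phi_\nu(z)}\,dz .\tag{10}$$

**Lemma 3.** *There are $c_0,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, every transform and all ranks $(r_\nu)$,*

$$\sum_\nu\sum_{i\le r_\nu}\sigma_i(G_\nu)^2\le c_0\varepsilon\quad\Longrightarrow\quad\sum_\nu\sum_{i>r_\nu}\sigma_i(f_\nu)^2\ge c_0\varepsilon .$$

**Proof.** Call the two sums $\mathcal H$ and $\mathcal E$. Since $h_x\ne0$, we can choose $\tau=C_0\varepsilon$ so that $|h(x+\tau,y)-h(x,y)|>\varepsilon$ on $I\times I'$. Let $D$ act on the variable $x$ by

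$$Dv(x)=\mathbf 1_I(x)\big(v(x)-v(x+\tau)\big),$$

and put $F=Df$. The operator $D$ has norm at most $2$, and $F_\nu=Df_\nu$. The function $F$ is bounded, and is $O(\varepsilon)$ outside a set of measure $O(\varepsilon)$. Thus $\|F\|^2\le C\varepsilon$.

No other interface comes near the support of $G$. On this support,

$$F=g(x,y)\big(\mathbf 1\{z<h(x,y)\}-\mathbf 1\{z<h(x+\tau,y)\}\big)+O(\varepsilon).$$

The second indicator is constant in $z$ there, and $\int\theta=0$. Hence $\langle F,G\rangle=\varepsilon\iint ag+O(\varepsilon^2)$, and $|\langle F,G\rangle|\ge c\varepsilon$.

Let $\tilde f_\nu$ be a best approximation of $f_\nu$ of rank at most $r_\nu$. Let $\Pi_\nu$ be the orthogonal projector onto the range of $D\tilde f_\nu$. Then

$$\langle F_\nu,G_\nu\rangle=\big\langle(1-\Pi_\nu)D(f_\nu-\tilde f_\nu),G_\nu\big\rangle+\langle F_\nu,\Pi_\nu G_\nu\rangle .$$

Since $\Pi_\nu$ has rank at most $r_\nu$, we have $\sum_\nu\|\Pi_\nu G_\nu\|^2\le\mathcal H$. Summing over $\nu$ and using Cauchy–Schwarz,

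$$c\varepsilon\le2\,\mathcal E^{1/2}\|G\|+\|F\|\,\mathcal H^{1/2}\le C\varepsilon^{1/2}\big(\mathcal E^{1/2}+\mathcal H^{1/2}\big).$$

The lemma follows. $\square$

#### 4.3.2. A Schatten Norm Inequality

The next estimate says that curvature spreads the singular values of $a\cdot\Theta(h)$ for every oscillating profile $\Theta$. This is what lets us treat all transforms at once.

**Proposition 1.** *Suppose that $h_xh_y\kappa\ne0$ on $I\times I'$. Let $0<\varepsilon\le1$, $\Lambda\in C_c^\infty(\mathbb R)$, $\Theta=\varepsilon\Lambda'$ and $N^2=\|\Theta\|^2+\|\Lambda\|^2$. Then*

$$\sum_i\sigma_i\big(a\cdot\Theta(h)\big)^4\le C\,\varepsilon^{1/2}N^4,$$

*where $C$ depends only on $h$, $a$ and the square.*

**Proof.** For $(x,x',y,y')\in I^2\times I'^2$, put $s=x-x'$, $t=y-y'$ and

$$z_1=h(x,y),\quad z_2=h(x',y),\quad z_3=h(x',y'),\quad z_4=h(x,y').$$

With $\alpha=a(x,y)a(x',y)a(x',y')a(x,y')$, the sum to be estimated equals

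$$\int\alpha\;\Theta(z_1)\overline{\Theta(z_2)}\,\Theta(z_3)\overline{\Theta(z_4)}\;dx\,dx'\,dy\,dy'.\tag{11}$$

Let $Q=(|\Theta(z_1)|+|\Lambda(z_1)|)\,|\Theta(z_2)\Theta(z_3)\Theta(z_4)|$. The derivatives $h_y$ and $h_x$ are bounded away from zero. Cauchy–Schwarz in each variable of integration therefore gives

$$\sup_{x,x'}\iint Q\,dy\,dy'\le CN^4,\qquad\sup_{y,y'}\iint Q\,dx\,dx'\le CN^4.\tag{12}$$

Let $q=h_x/h_y$, and consider the smooth vector field

$$V=\frac{q(x',y')}{q(x,y')}\,\partial_x+\partial_{x'}-q(x',y)\,\partial_y-q(x',y')\,\partial_{y'} .$$

Direct computation gives

$$Vz_2=Vz_3=Vz_4=0,\qquad |Vs|\le C|s|,\qquad|Vt|\le C|t|,\tag{13}$$

and

$$Vz_1=h_y(x,y)\,q(x',y)\left(\frac{q(x,y)\,q(x',y')}{q(x,y')\,q(x',y)}-1\right).$$

The fraction equals $\exp(st\bar\kappa)$, where

$$\bar\kappa=\int_0^1\!\!\int_0^1\kappa(x'+us,\,y'+vt)\,du\,dv$$

is smooth and nowhere zero. Hence $Vz_1=st\,m$, with $m$ smooth and nowhere zero on $I^2\times I'^2$.

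Let $\delta=\sqrt\varepsilon$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $[-2,2]$, and put $X=\chi(s/\delta)\chi(t/\delta)$. By (12), the part of (11) with weight $1-X$ is $O(\delta N^4)$.

On the support of $X$ we have $\Theta(z_1)=\varepsilon\,V[\Lambda(z_1)]/(st\,m)$, and $V$ annihilates the other three factors $\Theta$. The function $\alpha$ vanishes near the boundary. Integrating by parts, the part of (11) with weight $X$ equals

$$-\varepsilon\int\operatorname{div}\Big(\frac{\alpha X}{st\,m}V\Big)\,\Lambda(z_1)\overline{\Theta(z_2)}\,\Theta(z_3)\overline{\Theta(z_4)} .$$

By (13), $|VX|\le C$ and $|V(1/(st))|\le C/|st|$. So the divergence is at most $C/|st|\le C(s^{-2}+t^{-2})$ in absolute value, and it vanishes unless $|s|,|t|\ge\delta$. By (12), this part is $O(\varepsilon\delta^{-1}N^4)$. Both parts are $O(\varepsilon^{1/2}N^4)$. $\square$

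#### 4.3.3. Proofs of the Lower Bounds

**Proof of Theorem 2.** Write $\theta=-\vartheta'$, with $\vartheta$ smooth and supported in $[-1,1]$. Define $\Lambda_\nu$ as $\Theta_\nu$ in (10), with $\vartheta$ in place of $\theta$. Then $\Theta_\nu=\varepsilon\Lambda_\nu'$.

Put $N_\nu^2=\|\Theta_\nu\|^2+\|\Lambda_\nu\|^2$. Young's convolution inequality, and the Parseval identity for each fixed $u$, give respectively

$$N_\nu^2\le C\varepsilon^2,\qquad\sum_\nu N_\nu^2\le C\varepsilon .$$

By Cauchy–Schwarz and Proposition 1,

$$\sum_{i\le r_\nu}\sigma_i(G_\nu)^2\le C\,r_\nu^{1/2}\varepsilon^{1/4}N_\nu^2 .$$

If every $r_\nu$ equals $r$, the sum over $\nu$ is at most $Cr^{1/2}\varepsilon^{5/4}$. So Lemma 3 applies with $\varepsilon=c\,r^{-2}$, for a small constant $c$.

If $\sum r_\nu\le R$, the sum is at most $C\varepsilon^{1/4}R^{1/2}(\sum_\nu N_\nu^4)^{1/2}\le CR^{1/2}\varepsilon^{7/4}$. So Lemma 3 applies with $\varepsilon=c\,R^{-2/3}$. $\square$

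**Proof of Theorem 3.** The upper bound for $E_r$ is (8). In each of the three bases, the first $r$ functions approximate a tube of bounded variation with squared error $O(1/r)$. Keeping $r$ slices of rank $r$ gives the upper bound for $T_R$.

For the lower bounds, it suffices to prove

$$\sup_\nu\sigma_1(G_\nu)^2\le C\varepsilon^3,\qquad\sum_\nu\sigma_1(G_\nu)^2\le C\varepsilon^2.\tag{14}$$

Lemma 3 then applies with $\varepsilon=c/r$ and with $\varepsilon=cR^{-1/2}$.

*Fourier and cosine bases.* The slice of $G$ against $e^{i\omega z}$ is $\varepsilon\hat\theta(\varepsilon\omega)\,a\,e^{-i\omega h}$, and $|\hat\theta(u)|\le C|u|(1+|u|)^{-3}$. Hörmander's theorem [23] states that if $h$ is smooth and $h_{xy}\ne0$ on the support of $a\in C_c^\infty$, then the kernel $ae^{-i\omega h}$ has operator norm at most $C(1+|\omega|)^{-1/2}$.

The slice therefore has squared operator norm at most $C\varepsilon^3(1+\varepsilon|\omega|)^{-5}$. A cosine is a sum of two exponentials. Summing over equally spaced $\omega$ gives (14).

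*Haar basis.* The constant function gives a zero slice. Let $\phi_\nu$ be a Haar function on an interval of length $\rho$. Since $\int\theta=0$, the function $\Theta_\nu$ is supported within distance $\varepsilon$ of the three jumps of $\phi_\nu$. It is bounded by $C\varepsilon\rho^{-1/2}$. It is also bounded by $C\rho^{3/2}/\varepsilon$, because $\int\phi_\nu=0$.

Since $h_xh_y\ne0$, Schur's test gives

$$\sigma_1(G_\nu)^2\le C\|\Theta_\nu\|_{L^1}^2\le C\min(\varepsilon^4/\rho,\ \rho^3).$$

There are $1/\rho$ functions for each dyadic $\rho$, and (14) follows. $\square$

### 4.4. Curvature Is the Obstruction

**Theorem 4.** *Let $h:[0,1]^2\to(0,1)$ be $C^\infty$ with $h_xh_y\ne0$ everywhere, and let $f=\mathbf 1\{z<h\}$.*

*(a) If $\kappa\not\equiv0$, then $\inf_\Phi E_r^\Phi(f)\asymp E_r^\Psi(f)\asymp r^{-2}$.*

*(b) If $\kappa\equiv0$, there is an orthonormal basis $\Phi$ such that $E_r^\Phi(f)=O(r^{-N})$ for every $N$.*

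**Proof.** Part (a) follows from Theorems 1 and 2.

If $\kappa\equiv0$, then $h_x/h_y=\alpha_1'(x)/\alpha_2'(y)$ for smooth functions $\alpha_1,\alpha_2$ with $\alpha_1'h_x>0$. In the coordinates $(\alpha_1,\alpha_2)$, the domain is a rectangle, and the two partial derivatives of $h$ are equal and positive. So $h$ is a smooth function of $\alpha_1+\alpha_2$ with positive derivative.

Extend the inverse of this function to $[0,1]$ and normalise affinely. We obtain an increasing diffeomorphism $\gamma$ of $[0,1]$ with $\gamma(h(x,y))=\alpha_1(x)+\alpha_2(y)$. In the orthonormal basis $\phi_k=\sqrt{\gamma'}\,e^{2\pi ik\gamma}$, the slices are

$$f_k(x,y)=\int_0^{\alpha_1(x)+\alpha_2(y)}w(u)e^{-2\pi iku}\,du,\qquad w=(\gamma'\circ\gamma^{-1})^{-1/2}.$$

By Jackson's theorem, $w$ is uniformly within $O(m^{-N})$ of a polynomial of degree $m$, for every $N$. By Parseval's identity, substituting this polynomial changes the slices by $O(m^{-2N})$ in total squared norm. The new slices have the form

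$$P_k(\alpha_1+\alpha_2)\,e^{-2\pi ik(\alpha_1+\alpha_2)}-P_k(0),\qquad\deg P_k\le m+1,$$

so they have rank at most $m+3$. $\square$

### 4.5. Voxel Tensors

**Lemma 4.** *Let $A$ be the voxel tensor of a layered volume $f$, and let $A_\nu$ be its slices under $\Psi_n$. Then*

$$E_r^{\Psi_n}(A)\le2E_r^\Psi(f)+C/n,\qquad\sum_\nu\|A_\nu\|_\infty^2\le C .$$

**Theorem 5.** *Let $A$ be the voxel tensor of a layered volume $f$, and let $r\ge1$.*

*(a) If $f$ is regular, then $E_r^{\Psi_n}(A)\le C(r^{-2}+n^{-1})$.*

*(b) If $f$ is curved and $r\le c\sqrt n$, then $E_r^U(A)\ge c\,r^{-2}$ for every unitary matrix $U$.*

*(c) If $f$ is twisted and $r\le cn$, then $E_r^{\mathrm{DFT}}(A)\ge c\,r^{-1}$ for the discrete Fourier transform.*

**Proof.** Part (a) follows from Lemma 4 and Theorem 1.

For (b), let $B$ have tubal rank at most $r$ under $U$. Theorem 2 and (7) give $\|A-B\|\ge c/r-C/\sqrt n$.

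For (c), let $B$ have tubal rank at most $r$ under the DFT. Each continuous Fourier slice of the step function $B$ is a scalar multiple of one of its DFT slices, so it has rank at most $r$. Theorem 3 and (7) give $\|A-B\|\ge c/\sqrt r-C/\sqrt n$. $\square$

### 4.6. Error Bound

**Lemma 5.** *Fix a unitary transform and put*

$$K_\lambda=\sum_i\min\big(s_i(A)^2,\lambda^2\big)=\min_{r\ge0}\big(E_r(A)+r\lambda^2\big).$$

*If $\lambda\ge2s_1(M)$, then $\frac14K_\lambda\le\|\hat A_\lambda-A\|^2\le28K_\lambda$.*

**Proof.** By (2), $s_i(\hat A_\lambda)\le(s_i(A)-\lambda/2)_+$. Hence $s_i(A)-s_i(\hat A_\lambda)\ge\min(s_i(A),\lambda/2)$, and the second inequality in (2) gives the lower bound.

Let $r$ be the number of indices with $s_i(A)>\lambda/2$. Let $Y^r$ and $A^r$ be the truncations to tubal rank $r$, and write $E_r=E_r(A)$. The estimator has tubal rank at most $r$, so $\|\hat A_\lambda-Y^r\|\le\lambda\sqrt r$.

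Put $e=\|Y^r-A\|$. Expanding $\|Y-Y^r\|^2\le\|Y-A^r\|^2$ and using (3),

$$e^2-E_r\le2|\langle M,Y^r-A^r\rangle|\le\lambda\sqrt{2r}\,\big(e+\sqrt{E_r}\big).$$

Thus $e\le\sqrt{E_r}+\lambda\sqrt{2r}$, and

$$\|\hat A_\lambda-A\|^2\le\big(\sqrt{E_r}+(1+\sqrt2)\lambda\sqrt r\big)^2\le7(E_r+r\lambda^2)\le28K_{\lambda/2}\le28K_\lambda.\qquad\square$$

**Lemma 6.** *Let $f$ be layered, $n$ large enough and $d\ge\log n$. Each of the following holds with probability at least $1-1/n$.*

*(i) Under $\Psi_n$, we have $s_1(M)^2\le C/d$.*

*(ii) Under all unitary transforms simultaneously, $s_1(M)^2\ge\eta^2/(4d)$.*

**Theorem 6.** *Let $f$ be layered, $n$ large enough and $d=np\ge\log n$. Each of the following holds with probability at least $1-1/n$.*

*(a) Suppose $f$ is regular. With the transform $\Psi_n$ and $\lambda=C_1d^{-1/2}$, for a suitable constant $C_1=C_1(f,\eta)$,*

$$\|\hat A_\lambda-A\|^2\le Cd^{-2/3}.$$

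*(b) Suppose $f$ is curved and $\eta>0$. For every unitary transform, even one depending on the data, and every $\lambda\ge2s_1(M)$,*

$$\|\hat A_\lambda-A\|^2\ge c\,d^{-2/3}.$$

*(c) Suppose $f$ is twisted and $\eta>0$. For the DFT and every $\lambda\ge2s_1(M)$,*

$$\|\hat A_\lambda-A\|^2\ge c\,d^{-1/2}.$$

**Proof.** For (a), Lemma 6(i) gives $\lambda\ge2s_1(M)$. Lemma 5 and Theorem 5(a) then bound the error by $C(r^{-2}+n^{-1}+r/d)$. Take $r=\lceil d^{1/3}\rceil$ and use $d\le n$.

For (b) and (c), Lemma 6(ii) gives $\lambda^2\ge\eta^2/d$. Since $E_r$ is nonincreasing, $K_\lambda\ge\min(E_{r_0}(A),\,r_0\lambda^2)$ for every $r_0$. Apply Theorem 5(b) with $r_0=\lceil d^{1/3}\rceil$, or Theorem 5(c) with $r_0=\lceil d^{1/2}\rceil$. Both values are admissible for large $n$. Lemma 5 concludes the proof. $\square$

The lower bounds concern this estimator in the stated range of $\lambda$. Up to a factor $2$, this is the range considered in [1,11].

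## 5. Examples and Consequences for OCT

### 5.1. A Curved and a Flat Interface

For $h=(1+x+y+x^2y)/5$ we have $\kappa=2/(1+2xy)^2$, so $\mathbf 1\{z<h\}$ is regular and curved. By Theorem 5, reaching the voxel accuracy $O(1/n)$ of (7) requires tubal rank of order $n$ with the DFT. With $\Psi_n$, rank of order $\sqrt n$ suffices, and no unitary transform needs a rank of smaller order.

For $h=(1+x)(1+y)/5$ we have $h_{xy}\ne0$ and $\kappa\equiv0$. The Fourier error is still of order $1/r$, but a transform adapted to the volume beats every power of $r$.

### 5.2. Tilting Removes the Regularity Hypothesis

Let $f$ be any layered volume, extended by zero in $z$, and let $b\ge1+\max_\ell\|\partial_yh_\ell\|_\infty$. The volume

$$f\big(x,\,y,\,(1+b)z-by\big)$$

is obtained by shifting each A-scan by a known amount and rescaling the depth. By (6), it is layered. All its interfaces, including the two tilted faces, have $y$-slope at least $1/(1+b)$.

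Lemma 2 therefore applies directly. The tilted volume satisfies Theorem 1, with a constant depending only on $L$, $b$ and the Lipschitz and $C^2$ norms of the components of $f$. Tilting preserves the condition $h_{xy}\ne0$, so it does not improve the Fourier rate.

### 5.3. Closed Surfaces

It is suggested in [1] to combine the three orientations when no axis is privileged. For approximation, a sum over the three orientations handles closed surfaces.

**Corollary 1.** *Let $f=F_0+F_1\mathbf 1_B$, where $F_0,F_1$ are real and Lipschitz and $B\subset(0,1)^3$ is a compact domain with $C^2$ boundary. Assume that the Gauss curvature of $\partial B$ is nonzero wherever the normal is parallel to a coordinate axis. Then $f$ is within squared distance $Cr^{-2}$ of a sum of three volumes, each of tubal rank at most $r$ under $\Psi$ along one of the axes.*

**Proof.** Cover $\partial B$ by finitely many boxes, in each of which $B$ is one side of a graph over a coordinate plane. At a critical point of such a graph, the Hessian determinant equals the Gauss curvature, so it is nonzero.

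A partition of unity and (6) write $f$ as a Lipschitz function plus terms of the form in Definition 5. Here each graph is extended arbitrarily, as a $C^2$ function with values in $[0,1]$, away from the projected support of its cutoff. Group the terms by axis and apply Theorem 1. $\square$

## 6. Conclusions and Perspectives

On regular curved layered volumes, the Fourier t-SVD converges no faster than a matrix SVD. A fixed parabolic transform squares the error rate, and learning an orthonormal or Parseval transform can improve only the constant. The gain carries over to penalised reconstruction from A-scans.

We have not determined the best rate for closed surfaces in a single orientation, or for degenerate critical points without tilting. Nonlinear and ill-conditioned transforms lie outside Theorem 2. The model has no speckle and the constants are not optimised, so the gain on measured OCT data remains to be tested.

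## Appendix A. Some Technical Results

### Appendix A.1. Proof of Lemma 1

We have $\int_0^z\psi_{jk}=\sqrt2\sum_\xi u_{jk}(\xi)\sin(\pi\xi z)/(\pi\xi)$. The product formula for sine and cosine gives the stated representation, with

$$W_{jk}(z)=\frac{B_j(z-t_{jk})+B_j(z+t_{jk})}{\sqrt{2j-1}},\qquad B_j(s)=\sum_{\xi\in\Xi}\frac{b_j(\xi)}{\pi\xi}\,e^{i\pi(\xi-(j-1)^2)s}.$$

The bound is trivial for $j\le2$. For $j\ge3$, the function $b_j(\xi)(\xi-(j-1)^2)^l/\xi$ is smooth and supported in an interval of length $O(j)$ on which $\xi\asymp j^2$. Its $m$-th derivative is $O(j^{l-2-m})$ for $m\le3$.

The trivial estimate and three summations by parts give

$$|B_j^{(l)}(s)|\le Cj^{\,l-1}\big(1+j\operatorname{dist}(s,2\mathbb Z)\big)^{-3}.$$

Finally, $\operatorname{dist}(z\pm t,2\mathbb Z)\ge|z-t|$ for $z,t\in[0,1]$. $\square$

### Appendix A.2. Proof of Lemma 4

Let $v$ be a tube of $A$, with values $v_1,\dots,v_n$. Its normalised DCT-IV coefficients are

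$$\tilde v(\xi)=\frac1n\sum_lv_l\,e_\xi\Big(\frac{l-1/2}n\Big),\qquad \xi\in\Xi\cap(0,n).$$

Integrating over each cell gives

$$\langle v,e_\xi\rangle=\frac{\sin(\pi\xi/2n)}{\pi\xi/2n}\,\tilde v(\xi).$$

The step function $v$ has bounded supremum and variation. Hence $|\tilde v(\xi)|\le C/\xi$ and $|\tilde v(\xi)-\langle v,e_\xi\rangle|\le C\xi/n^2$. The second estimate, (7) and Bessel's inequality give

$$\sum_{j\le J}\sum_k\|A_{jk}-f_{jk}\|^2\le C/n .$$

The first estimate and (4) give $\|A_{jk}\|_\infty^2\le Cj^{-3}$. Likewise, each of the $O(J)$ added slices has squared supremum at most $CJ^{-3}$, so together they have squared norm at most $C/n$.

The first claim follows by approximating each $A_{jk}$ with the rank $r$ truncation of $f_{jk}$ and discarding the added slices. The second follows from $\sum_j(2j-1)j^{-3}<\infty$. $\square$

### Appendix A.3. Control of the Stochastic Error: Proof of Lemma 6

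We use the following result of Bandeira and van Handel [24]. If an $n\times n$ matrix has independent $N(0,b_{ij}^2)$ entries, its expected operator norm is at most

$$C\Big(\max_i\big(\textstyle\sum_jb_{ij}^2\big)^{1/2}+\displaystyle\max_j\big(\textstyle\sum_ib_{ij}^2\big)^{1/2}+\displaystyle\max_{i,j}|b_{ij}|\sqrt{\log n}\Big).$$

(i) Let $q=\log n$. Let $Z$ be the operator norm of $(\delta_{ij}\zeta_{ij})$, where the $\zeta_{ij}$ are independent standard normals. Let $\Delta$ be the largest row or column sum of $(\delta_{ij})$.

Conditionally on $\delta$, the cited bound and Gaussian concentration show that the $L^{2q}$ norm of $Z$ is at most $C(\sqrt\Delta+\sqrt q)$. Also $\mathbb Ee^\Delta\le2ne^{(e-1)d}\le e^{Cd}$, so $\|\Delta\|_{L^q}\le Cd$. Therefore $\|Z\|_{L^{2q}}^2\le Cd$.

The number $n\,\sigma_1(M_\nu)$ is distributed as the operator norm of the matrix with entries

$$(\delta_{ij}/p-1)A_\nu(i,j)+\eta\, n^{-1/2}p^{-1}\delta_{ij}\zeta_{ij}.$$

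Symmetrisation, the contraction principle and the comparison of random signs with Gaussians give

$$\|\sigma_1(M_\nu)\|_{L^{2q}}\le C\big(\|A_\nu\|_\infty+\eta n^{-1/2}\big)\,\frac{\|Z\|_{L^{2q}}}{d}.$$

By Minkowski's inequality and Lemma 4,

$$\|s_1(M)^2\|_{L^q}\le\sum_\nu\|\sigma_1(M_\nu)\|_{L^{2q}}^2\le C/d .$$

Markov's inequality proves (i), with failure probability $e^{-q}=1/n$.

(ii) We may assume $\eta>0$. Under any unitary transform, at most $n$ of the $s_i(M)$ are nonzero, so $s_1(M)^2\ge\|M\|^2/n$.

With probability at least $1-e^{-pn^2/8}$, the number $m$ of observed voxels is at least $pn^3/2$. Given $\delta$,

$$\|M\|^2\ge n^{-3}p^{-2}\sum_{\text{observed}}\big((1-p)A_{ijl}+\eta\zeta_{ijl}\big)^2 .$$

The sum stochastically dominates $\eta^2\chi^2_m$. It is therefore at least $\eta^2m/2$ with probability at least $1-e^{-m/16}$. On these events $\|M\|^2\ge\eta^2/(4p)$, which proves (ii) for large $n$. $\square$
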